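\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\mean}{\mathbb{E}}
\DeclareMathOperator{\Cov}{\mathbb{C}ov}
\DeclareMathOperator{\Cor}{\mathbb{C}or}
\DeclareMathOperator{\appr}{E}
\DeclareMathOperator{\Fre}{D}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\data}{\eta^\delta}
\newcommand{\post}{{\pi^\delta}}
\newcommand{\gain}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Noise-robust local sensitivity analysis]{Noise-robust local sensitivity analysis for Bayesian inverse problems}
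\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct expansions of posterior moments for small prior perturbations whose errors are bounded independently of the noise level. For Gaussian perturbations of size $\alpha$, the expansion of order $n$ is a polynomial in the data, and its error, averaged over the data, is at most $(c\sqrt n\,\alpha)^{n+1}$. For analytic models this gives exponential accuracy. For a fixed analytic measurement operator, robustness holds if and only if the derivative has locally constant rank. For a class of ill-posed problems, the constant is also independent of the number of measurements. A further result covers affine-parametric priors and arbitrary noise densities.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Suppose that a parameter $x_0+\xi$ in a Banach space is observed through $\eta=Q(x_0+\xi)+\varepsilon$, where $\xi$ is a random perturbation of size $\alpha$ and $\varepsilon\sim\mathcal N(0,\Sigma)$. Local sensitivity analysis approximates the posterior moments of a prediction $R(x_0+\xi)$ using only derivatives of $Q$ and $R$ at $x_0$. D\"olz and Ebert \cite[Theorem~3.2]{DE} gave such approximations for the posterior mean, correlation, and covariance with error $\cO(\alpha^3)$. For centered and skewless priors, their error is $\cO(\alpha^4)$.

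The constants in these estimates depend on the noise and on the data, and the dependence is a property of the formulas themselves. For $Q=R=\Id$ on $\R$, $x_0=0$, $\xi\sim\mathcal N(0,\alpha^2)$, and $\Sigma=\sigma^2$, the approximation of the posterior mean is $\alpha^2\eta/\sigma^2$. Its root mean square error is
\[
\frac{\alpha^4}{\sigma^2\sqrt{\alpha^2+\sigma^2}}.
\]
This is of order $\alpha$ for $\sigma=\alpha$ and unbounded as $\sigma\to0$. Thus the expansion fails as soon as the measurements are as informative as the prior. We ask whether there are local expansions that hold at all noise levels at once.

\subsection{Expansions of posterior moments}
The closest results of arbitrary order come from stochastic analysis. Yoshida's \emph{conditional expansions} \cite{Yos}, see also \cite{MY}, build on Watanabe's theory \cite{Wat}. They expand a joint density by Malliavin calculus and concern a fixed number of nondegenerate observations. Kurisaki \cite{Kur1,Kur2} recently proved expansions of all orders for \emph{nonlinear filters} in continuous time. There the remainder is controlled in probability, and the observation noise is fixed and bounded from below.

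The \emph{Laplace approximation} expands around the maximum a posteriori point instead. Its error is studied in \cite{SSW,HK} and, in terms of an effective dimension, in \cite{KS}. Katsevich and Katsevich \cite{KK} obtain Laplace expansions of posterior expectations of any order $k$, with error $\cO(d^{k+1}/\lambda^k)$ in dimension $d$ and at concentration parameter $\lambda$. This approach requires a nonlinear minimization for each data set, followed by new derivatives at the minimizer.

Corrections to the posterior of the linearized model are also used as a computational tool, for example in polynomial \emph{Kalman updates} \cite{SC} and in the formal diagrammatic series of \emph{information field theory} \cite{EFK}. We are not aware of remainder estimates of arbitrary order that are uniform in both the noise level and the number of measurements, or of a characterization of the models for which noise robustness holds.

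\subsection{Contributions}
We prove the following results.
\begin{enumerate}
\item For Gaussian priors, we construct an expansion $\appr_n[R]$ from the derivatives of $Q$ and $R$ at $x_0$ up to order $n$. Under a stability condition on the Kalman gain, it satisfies
\[
\big\|\mean_\post[R]-\appr_n[R]\big\|_{L^p_\eta}\le(c\sqrt n\,\alpha)^{n+1},\qquad 1\le p<\infty,
\]
where the norm is taken with respect to the data (Theorem~\ref{th:main}). We need $n+1$ derivatives, and only near $x_0$. For analytic models, a suitable choice of $n$ gives the error $\exp(-c/\alpha^2)$, which is optimal for local methods up to the value of $c$.
\item The condition holds uniformly in $\Sigma$ if $\Fre_{x_0}Q$ is surjective. For $\Sigma=\sigma^2\Id$, it holds uniformly in $\sigma$ if $\Fre Q$ has constant rank near $x_0$ (Theorem~\ref{th:rank}). For analytic $Q$, constant rank is necessary already for the leading terms to be uniformly correct (Theorem~\ref{th:converse}).
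\item For a class of mildly ill-posed problems with point measurements, the condition holds uniformly in the noise level and in the number of measurements (Theorem~\ref{th:many}). No relation between these two quantities and $\alpha$ is required.
\item For affine-parametric priors, including uniform ones, we obtain expansions of every order that are uniform over all noise densities (Theorem~\ref{th:affine}).
\end{enumerate}
The uniform estimates are averages over the data. Theorem~\ref{th:main} also has a pointwise form, which contains the result of \cite{DE} for centered Gaussian priors. In contrast to \cite{DE}, we use more about the prior than finitely many moments. Remark~\ref{rem:moments} shows that this cannot be avoided.

Our proof iterates Gaussian integration by parts, known as Stein's identity \cite{Ste} or as the Schwinger--Dyson equation. We precondition this identity in a state-dependent way, as is done for Langevin dynamics in \cite{GC}. Its main term then becomes the Gauss--Newton step, or iterated Kalman update, of \cite{BC}. The normalization constant of the posterior never has to be expanded or bounded from below.

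\subsection{Outline}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the construction and the error estimate. Sections~\ref{sec:noise} and~\ref{sec:many} treat robustness in the noise level and in the number of measurements. Affine-parametric priors are considered in Section~\ref{sec:affine}. Section~\ref{sec:examples} verifies the assumptions for two elliptic problems, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian inverse problems}
Let $X,Y$ be separable Banach spaces and $Z$ a separable Hilbert space. We are given Borel maps $G\colon X\to Y$ and $R\colon X\to Z$, and an observation operator $O\in\cL(Y;\R^K)$. The measurement operator is $Q=O\circ G$. After translating the parameter and the data, we assume $x_0=0$ and $G(0)=0$. Thus
\[
\eta=Q(\xi)+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\Sigma),
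\]
with $\Sigma$ positive definite and $\varepsilon$ independent of $\xi$. For $\data\in\R^K$, the posterior mean is
\[
\mean_\post[R]=\frac{\mean[R(\xi)\Theta(\xi)]}{\mean[\Theta(\xi)]},
\qquad
\Theta(h)=\exp\big(-\tfrac12\|\Sigma^{-1/2}(\data-Q(h))\|^2\big).
\]
We set $\Cor_\post[R]=\mean_\post[R\otimes R]$ and $\Cov_\post[R]=\Cor_\post[R]-\mean_\post[R]^{\otimes2}$. For a function of $\data$, we write $\|\cdot\|_{L^p_\eta}$ for its $L^p$-norm with respect to the distribution of $\eta$.

\subsection{Gaussian random variables}
Let $\gamma$ be a centered Gaussian random variable and $|\cdot|$ a continuous seminorm with $\mean|\gamma|\le1$. Gaussian concentration \cite[Section~3.1]{LT} gives
\begin{equation}\label{eq:gauss}
\mean[|\gamma|^q]^{1/q}\le c\sqrt q,\qquad
\mean[e^{t|\gamma|}]\le e^{c(t+t^2)},\qquad q\ge1,\ t\ge0,
\end{equation}
with a universal constant $c$. We need the classical integration by parts formula in a form that allows cutoff functions of the norm.

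\begin{lemma}\label{lem:ibp}
Let $\gamma,\gamma'$ be independent copies of a centered Gaussian random variable in $X$. Let $F\colon X\to\cL(X;Z)$ have one-sided directional derivatives $F'(h;k)$ everywhere, and let $\|F(h)-F(k)\|\le c(1+\|h\|+\|k\|)^c\|h-k\|$ for some $c$. Then
\[
\mean[F(\gamma)\gamma]=\mean[F'(\gamma;\gamma')\gamma'].
\]
\end{lemma}
\begin{proof}
The variable $\gamma_\theta=\gamma\cos\theta+\gamma'\sin\theta$ is independent of the centered variable $\gamma'\cos\theta-\gamma\sin\theta$, and $\mean[F(\gamma)\gamma']=0$. Hence
\[
\mean[F(\gamma_\theta)\gamma]=\cot\theta\,\mean\big[(F(\gamma_\theta)-F(\gamma))\gamma'\big].
\]
Let $\theta\downarrow0$ and use dominated convergence.
\end{proof}

\subsection{Taylor expansions in Banach spaces}
For $L\ge1$ and a map $F$ of class $C^n$ on $\{\|h\|<1/L\}$, set
\[
\|F\|_{n,L}=\max_{0\le j\le n}\ \sup_{\|h\|<1/L}\frac{\|\Fre^j_hF\|}{j!\,L^j}.
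\]
This quantity is nonincreasing in $L$. On the ball, $F$ differs from its Taylor polynomial of degree $k-1$ at $0$ by at most
\begin{equation}\label{eq:taylor}
\|F\|_{k,L}(L\|h\|)^k,\qquad 0\le k\le n,
\end{equation}
where the polynomial of degree $-1$ is zero. If $F$ is analytic near $0$, then there is an $L$ with $\|F\|_{n,L}\le L$ for all $n$.

\begin{lemma}\label{lem:calculus}
Let $n\ge1$. For operator-valued maps,
\[
\|F_1F_2\|_{n,2L}\le\|F_1\|_{n,L}\|F_2\|_{n,L},\qquad
\|\Fre F\|_{n-1,2L}\le L\|F\|_{n,L}.
\]
If $\|F\|_{n,L}\le L$ and $\|F(0)^{-1}\|\le L$, then $\|F(\cdot)^{-1}\|_{n,4L^3}\le2L$.
\end{lemma}
\begin{proof}
The first two estimates follow from Leibniz' rule and $j+1\le2^j$. Let $b_j$ be the supremum of $\|\Fre^j_h(F(\cdot)^{-1})\|/j!$ over $\|h\|<1/(4L^3)$. A Neumann series gives $b_0\le2L$, and Leibniz' rule gives $b_j\le2L\sum_{i=1}^jL^{i+1}b_{j-i}$. By induction, $b_j\le2L(4L^3)^j$.
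\end{proof}

\section{Noise-robust local sensitivity analysis}\label{sec:main}

\subsection{Perturbation model}
Unless stated otherwise, $\xi=\alpha\xi_0$ with $0<\alpha\le1$, where $\xi_0$ is centered Gaussian with full support in $X$ and $\mean\|\xi_0\|^2\le1$. Every Gaussian prior can be centered and given full support by placing $x_0$ at its mean and shrinking $X$. The covariance operators of $\xi_0$ and $\xi$ are $C_0\colon X^*\to X$ and $C=\alpha^2C_0$. We write $\zeta$ for an independent copy of $\xi$ and $\mean_\zeta$ for the mean with respect to it.

Let $B(h)=\Fre_hQ$ and $A=B(0)$. We introduce the \emph{Kalman gain} at $h$ and its complement,
\[
\gain(h)=CB(h)^*\big(B(h)CB(h)^*+\Sigma\big)^{-1},\qquad
P(h)=\Id-\gain(h)B(h).
\]
They satisfy
\begin{equation}\label{eq:gainid}
P(h)CB(h)^*\Sigma^{-1}=\gain(h).
\end{equation}
Given $n\ge1$ and $L\ge1$, our smoothness assumption is
\begin{equation}\label{A}\tag{A}
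\|G\|_{n+1,L}\le L,\quad\|R\|_{n+1,L}\le L,\quad
\|G(h)\|+\|R(h)\|\le Le^{L\|h\|}\ \text{ on }X.
\end{equation}
We measure data in the seminorm $|v|=\|\gain(\cdot)v\|_{n,L}$ on $\R^K$. The \emph{stability condition} is
\begin{equation}\label{S}\tag{S}
|Ou|\le L\|u\|_Y\ \text{ for all }u\in Y,\qquad\mean|\varepsilon|\le L\alpha.
\end{equation}
It concerns only linear reconstruction operators and is verified in Sections~\ref{sec:noise} and~\ref{sec:many}. Both assumptions persist if $L$ is increased or $n$ is decreased.

\subsection{Expansions of arbitrary order}
Fix $\data$. Let $\mathcal P_n$ be the space of $Z$-valued polynomials in $(h,t)\in X\times\R$ of total degree at most $n$. Its monomials are $t^jT[h^i]$, where $T$ is a bounded symmetric $i$-linear map and $h^i$ stands for $i$ arguments equal to $h$. The variable $t$ serves only to count orders. Set
\[
J(h)=\gain(h)O\int_0^1(\Fre_hG-\Fre_{sh}G)\dd s,\qquad
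w(h)=\mean_\zeta\big[\Fre_hP[\zeta]\zeta\big].
\]
Then $J(0)=0$ and $J(h)h=\gain(h)(B(h)h-Q(h))$. For $g=t^jT[h^i]$ with $i\ge1$, define
\begin{equation}\label{eq:T}
\begin{aligned}
\cT g={}&t^{j+1}T[h^{i-1},\gain(h)\data]+t^jT[h^{i-1},J(h)h]\\
&+t^{j+2}T[h^{i-1},w(h)]+(i-1)t^{j+2}\mean_\zeta T[h^{i-2},\zeta,P(h)\zeta].
\end{aligned}
\end{equation}
We obtain $\cT_ng\in\mathcal P_n$ by inserting the Taylor polynomials of $\gain,J,w,P$ at $0$ and discarding all terms of total degree above $n$. For $i=0$ we set $\cT_ng=g$. This defines a linear map $\cT_n$ on $\mathcal P_n$.

Let $R_n$ be the Taylor polynomial of $R$ of degree $n$ at $0$. Assign the weight $i+2j$ to $t^jT[h^i]$. If $i\ge1$, then every monomial of $\cT_ng$ has strictly larger weight than $g$. For the second term of \eqref{eq:T}, this is due to $J(0)=0$. The monomials in $\mathcal P_n$ with $i\ge1$ have weights between $1$ and $2n-1$, so $\cT_n^{2n}R_n$ does not depend on $h$. Our approximation is
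\[
\appr_n[R]=\cT_n^{2n}R_n\big|_{t=1}.
\]
It is a polynomial of degree at most $n$ in $\data$. It involves only $C$, $\Sigma$, and the derivatives of $Q$ and $R$ at $0$ up to order $n$.

\begin{theorem}\label{th:main}
Let \eqref{A} and \eqref{S} hold, and let $n\alpha^2\le1$. Then, for every $\data\in\R^K$,
\begin{equation}\label{eq:pointwise}
\big\|\mean_\post[R]-\appr_n[R]\big\|
\le c^{n+1}\Big(\big(\sqrt n\,\alpha+|\data|\big)^{n+1}
+\mean_\post\big[\|\xi\|^{n+1}e^{L\|\xi\|}\big]\Big),
\end{equation}
where $c$ depends only on $L$. Moreover, for $1\le p<\infty$,
\begin{equation}\label{eq:Lp}
\big\|\mean_\post[R]-\appr_n[R]\big\|_{L^p_\eta}\le(c_p\sqrt n\,\alpha)^{n+1},
\end{equation}
where $c_p\ge1$ depends only on $L$ and $p$.
\end{theorem}

\begin{proof}
In Steps 1--4, all constants depend only on $L$. Set $\beta=\sqrt n\,\alpha+|\data|$.

\emph{Step 1: Truncation.}
Condition \eqref{S} gives $\|\gain(\cdot)O\|_{n,L}\le L$. By Lemma~\ref{lem:calculus}, there is a constant $\kappa\ge L$ with
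\[
\|\gain(\cdot)\data\|_{n,\kappa}\le\beta,\quad
\|J\|_{n,\kappa}\le\kappa,\quad
\|w\|_{n-1,\kappa}\le\kappa\alpha^2,\quad
\|P\|_{n,\kappa}\le\kappa.
\]
Let $\rho=1/(2\kappa)$ and equip $\mathcal P_n$ with the norm
\[
\Big\|\sum_{i,j}t^jT_{ij}[h^i]\Big\|_*=\sum_{i,j}\|T_{ij}\|\rho^{i+j}\beta^{-j}.
\]
Fix a monomial $g=t^jT[h^i]\in\mathcal P_n$ with $i\ge1$. Each term of \eqref{eq:T} has the form $t^{j+j'}F(h)[h^{i'}]$ with an $i'$-linear map $F(h)$, where
\[
(i',j')=(i-1,1),\quad(i,0),\quad(i-1,2),\quad(i-2,2),
\]
respectively. The number $k=i'+j+j'$ equals $i+j+1$ for the third term and $i+j$ for the others. In particular, $1\le k\le n+1$, and $k\ge2$ for the third term. Since $(i-1)\alpha^2\le\beta^2$, we have in all four cases
\[
\|F\|_{n+1-k,\kappa}\le\kappa\|T\|\beta^{j'}.
\]
The map $\cT_n$ replaces $F$ by its Taylor polynomial of degree $n-k$. The Taylor term of degree $l$ contributes at most $\kappa(\kappa\rho)^l\|g\|_*$ to the norm, as symmetrization does not increase norms. Therefore
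\begin{equation}\label{eq:norm}
\|\cT_ng\|_*\le8\kappa\|g\|_*.
\end{equation}
From now on, functions are evaluated at $t=1$. By \eqref{eq:taylor}, each remainder is at most $\kappa\|T\|\beta^{j'}(\kappa\|h\|)^{n+1-k}\|h\|^{i'}$. Inserting $\|T\|=\|g\|_*\beta^j\rho^{-i-j}$ yields
\begin{equation}\label{eq:inner}
\|(\cT g-\cT_ng)(h)\|\le c^{n+1}\|g\|_*(\beta+\|h\|)^{n+1},\qquad\|h\|\le\rho.
\end{equation}
On the other hand, every monomial in $\mathcal P_n$ satisfies
\begin{equation}\label{eq:outer}
\|T\|\|h\|^i\le\|g\|_*\big(2(\beta+\|h\|)/\rho\big)^{n+1},\qquad\|h\|\ge\rho/2.
\end{equation}

\emph{Step 2: Integration by parts.}
Let $\chi(h)=\phi(\|h\|/\rho)$, where $\phi$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. The norm is convex, so $\chi$ has one-sided directional derivatives. They satisfy $|\chi'(h;\zeta)|\le c\|\zeta\|$ and vanish unless $\rho/2\le\|h\|\le\rho$.

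We apply Lemma~\ref{lem:ibp} to the bounded Lipschitz map
\[
h\mapsto\chi(h)\Theta(h)T[h^{i-1},P(h)\,\cdot\,],
\]
extended by zero. We have $\Fre_h\Theta[\zeta]=\Theta(h)\langle\Sigma^{-1}(\data-Q(h)),B(h)\zeta\rangle$, so \eqref{eq:gainid} gives
\[
\mean_\zeta\big[\Fre_h\Theta[\zeta]\,P(h)\zeta\big]=\Theta(h)\gain(h)(\data-Q(h)).
\]
Moreover,
\[
P(h)h-\gain(h)(\data-Q(h))=h-\gain(h)\data-J(h)h.
\]
The derivatives of $P(h)$ and of $h^{i-1}$ produce the third and the fourth term of \eqref{eq:T}. After division by $\mean[\Theta(\xi)]$, we obtain the exact identity
\begin{equation}\label{eq:stein}
\mean_\post\big[\chi\,(g-\cT g)\big]
=\mean_\post\mean_\zeta\big[\chi'(\xi;\zeta)\,T[\xi^{i-1},P(\xi)\zeta]\big].
\end{equation}

\emph{Step 3: One iteration.}
Write
\[
g-\cT_ng=\chi(g-\cT g)+\chi(\cT g-\cT_ng)+(1-\chi)(g-\cT_ng).
\]
The inner mean on the right of \eqref{eq:stein} is at most $c\|T\|\|\xi\|^i$ and vanishes for $\|\xi\|<\rho/2$. Hence \eqref{eq:outer} controls the posterior mean of the first term. We use \eqref{eq:inner} for the second term, and \eqref{eq:norm} and \eqref{eq:outer} for the third. This gives
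\begin{equation}\label{eq:step}
\big\|\mean_\post[g-\cT_ng]\big\|\le c^{n+1}\|g\|_*\mean_\post\big[(\beta+\|\xi\|)^{n+1}\big].
\end{equation}
Both \eqref{eq:norm} and \eqref{eq:step} are trivial for $i=0$. By summing over monomials, they hold for all $g\in\mathcal P_n$.

\emph{Step 4: The pointwise estimate.}
By \eqref{A}, we have $\|R_n\|_*\le2L$, and hence $\|\cT_n^lR_n\|_*\le2L(8\kappa)^l$. Summing \eqref{eq:step} over $g=\cT_n^lR_n$ for $0\le l<2n$ yields
\[
\big\|\mean_\post[R_n]-\appr_n[R]\big\|\le c^{n+1}\mean_\post\big[(\beta+\|\xi\|)^{n+1}\big].
\]
Furthermore, $\|R(h)-R_n(h)\|\le c^{n+1}\|h\|^{n+1}e^{L\|h\|}$ on $X$. This follows from \eqref{eq:taylor} if $L\|h\|<1$, and by estimating $R$ and $R_n$ separately otherwise. This proves \eqref{eq:pointwise}.

\emph{Step 5: Averaging.}
Let $q=p(n+1)$ and $U=\|\xi\|e^{L\|\xi\|}$. By \eqref{A}, \eqref{S}, and $G(0)=0$, we have $|\eta|\le L^3U+|\varepsilon|$. H\"older's inequality, \eqref{eq:gauss}, and $n\alpha^2\le1$ show that the $L^q$-norms of $U$ and $|\varepsilon|$ are at most $c\sqrt n\,\alpha$, with $c$ depending only on $L$ and $p$. The posterior mean is a conditional expectation. By Jensen's inequality, the last term of \eqref{eq:pointwise} therefore has $L^p_\eta$-norm at most $\|U\|_{L^q}^{n+1}$. This proves \eqref{eq:Lp}.
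\end{proof}

\begin{corollary}\label{cor:exp}
Let \eqref{A} and \eqref{S} hold for all $n$ with the same $L$. If $ec_p\alpha\le1$ and $n=\lfloor(ec_p\alpha)^{-2}\rfloor$, then
\[
\big\|\mean_\post[R]-\appr_n[R]\big\|_{L^p_\eta}\le\exp\big(-(ec_p\alpha)^{-2}\big).
\]
\end{corollary}
\begin{proof}
The right-hand side of \eqref{eq:Lp} is at most $e^{-(n+1)}$.
\end{proof}

\begin{remark}
No method based on derivatives at $0$ can do better, apart from the constant in the exponent. Indeed, add the indicator function of $\{\|h\|>1\}$ to a scalar $R$. This changes no derivative at $0$. It changes $\mean_\post[R]$ in $L^1_\eta$ by the probability of $\|\xi\|>1$, which is at least $e^{-c/\alpha^2}$ with $c$ depending on $\xi_0$.
\end{remark}

\subsection{Expansions for first and second moments}
Let $S=ACA^*+\Sigma$. The posterior mean and covariance of the linearized model are
\[
m=\gain(0)\data,\qquad\Gamma=P(0)C=C-CA^*S^{-1}AC.
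\]
For a bilinear map $T$, write $T[\Gamma]=\mean_\zeta T[\zeta,P(0)\zeta]$. Since $\Gamma$ is symmetric, this value does not change if $T$ is symmetrized. The next result is the noise-robust counterpart of \cite[Theorem~3.2]{DE}, and it needs the same number of derivatives.

\begin{corollary}\label{cor:second}
Let the assumptions of Theorem~\ref{th:main} hold with $n=2$, and set
\begin{align*}
m'={}&-\tfrac12\gain(0)\big(\Fre_0^2Q[m,m]+\Fre_0^2Q[\Gamma]\big)\\
&+\Gamma\Big(\big\langle S^{-1}\data,\Fre_0^2Q[m,\cdot]\big\rangle
-\mean_\zeta\big\langle S^{-1}A\zeta,\Fre_0^2Q[\zeta,\cdot]\big\rangle\Big).
\end{align*}
Then $\appr_1[R]=R(0)+\Fre_0R[m]$ and
\[
\appr_2[R]=R(0)+\Fre_0R[m+m']+\tfrac12\big(\Fre_0^2R[m,m]+\Fre_0^2R[\Gamma]\big).
\]
In $L^p_\eta$, with constants depending only on $L$ and $p$,
\begin{align*}
\mean_\post[R]&=\appr_2[R]+\cO(\alpha^3),\\
\Cor_\post[R]&=\appr_2[R]\otimes\appr_2[R]+(\Fre_0R\otimes\Fre_0R)[\Gamma]+\cO(\alpha^3),\\
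\Cov_\post[R]&=(\Fre_0R\otimes\Fre_0R)[\Gamma]+\cO(\alpha^3).
\end{align*}
\end{corollary}
\begin{proof}
The map $\cT_1$ sends $T[h]$ to $tT[m]$. The map $\cT_2$ acts by
\begin{gather*}
T[h^2]\mapsto tT[h,m]+t^2T[\Gamma],\qquad tT[h]\mapsto t^2T[m],\\
T[h]\mapsto T\big[tm+t\Fre_0\gain[h]\data+\tfrac12\gain(0)\Fre_0^2Q[h,h]+t^2w(0)\big].
\end{gather*}
With $\dot B=\Fre_0^2Q[h,\cdot]$, differentiation gives
\begin{align*}
\Fre_0\gain[h]&=\Gamma\dot B^*S^{-1}-\gain(0)\dot B\gain(0),\\
\Fre_0P[h]&=-\Gamma\dot B^*S^{-1}A-\gain(0)\dot BP(0).
\end{align*}
Substitution yields the formula for $\appr_2[R]$, and \eqref{eq:Lp} gives the claim for the mean.

Next, apply \eqref{eq:Lp} to $\tilde R=(R-R(0))^{\otimes2}$, for which
\[
\appr_2[\tilde R]=\Fre_0R[m]^{\otimes2}+(\Fre_0R\otimes\Fre_0R)[\Gamma].
\]
In $L^{2p}_\eta$, we have $\mean_\post[R]-R(0)=\Fre_0R[m]+\cO(\alpha^2)$ by the case $n=1$, and $\|m\|\le|\data|=\cO(\alpha)$. Subtracting the tensor square gives the covariance. The correlation follows from the mean and the covariance.
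\end{proof}

\subsection{Comparison to the expansion for fixed noise}
Fix $\Sigma$ and $\data$, and let $\alpha\to0$. Theorem~\ref{th:rank}(a) below shows that \eqref{S} then holds without any condition on the rank, and \eqref{eq:dataS} gives $|\data|=\cO(\alpha)$. The posterior density with respect to the prior stays bounded, because $\Theta\le1$ and $\mean[\Theta(\xi)]\to\Theta(0)>0$. Hence the right-hand side of \eqref{eq:pointwise} is $\cO(\alpha^{n+1})$. In this limit,
\[
m=CA^*\Sigma^{-1}\data+\cO(\alpha^4),\qquad\Gamma=C+\cO(\alpha^4),\qquad m'=\cO(\alpha^4).
\]
Inserting these relations into Corollary~\ref{cor:second} recovers the formulas of \cite{DE} for centered Gaussian priors. It is this last simplification that loses robustness.

\section{Robustness with respect to the noise level}\label{sec:noise}

In this and the next section, we call a map $F$ \emph{regular} if $\|F\|_{n,L'}\le L'$ for some $L'$ that is independent of $n$, $\alpha$, and $\Sigma$, given the constants in the assumptions. We write $F\preceq b$ if $F/b$ is regular. By Lemma~\ref{lem:calculus}, sums and products of regular maps are regular. So is the inverse of a regular map $F$, provided that $F(0)^{-1}$ is uniformly bounded.

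\subsection{Sufficient conditions}
We first keep $O$ fixed.

\begin{theorem}\label{th:rank}
Let \eqref{A} hold. Suppose that one of the following is true:
\begin{enumerate}[(a)]
\item $AC_0A^*+\alpha^{-2}\Sigma\ge s_0^2\Id$ for a fixed $s_0>0$.
\item $\Sigma=\sigma^2\Id$, and $\Fre_hQ$ has constant rank near $h=0$.
\end{enumerate}
Then \eqref{S} holds after enlarging $L$ independently of $n$, $\alpha$, and $\Sigma$. In particular, if $A$ is surjective, then \eqref{eq:Lp} holds with one constant for all positive definite $\Sigma$.
\end{theorem}
\begin{proof}
(a) Set $S_0=\alpha^{-2}S$ and $\tilde B=S_0^{-1/2}B$. The map $\tilde B$ is regular, since $\|S_0^{-1/2}\|\le1/s_0$. We have
\[
\gain=C_0\tilde B^*M^{-1}S_0^{-1/2},\qquad
M=\Id+\tilde BC_0\tilde B^*-\tilde B(0)C_0\tilde B(0)^*.
\]
As $M(0)=\Id$, the map $\gain S_0^{1/2}$ is regular. After enlarging $L$, we thus have
\begin{equation}\label{eq:dataS}
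|v|\le c\|S_0^{-1/2}v\|=c\alpha\|S^{-1/2}v\|.
\end{equation}
Hence $|Ou|\le c\|O\|\|u\|/s_0$ and $\mean|\varepsilon|^2\le c^2\alpha^2\operatorname{tr}(S^{-1}\Sigma)\le c^2\alpha^2K$. If $A$ is surjective, then $AC_0A^*$ is positive definite because $\xi_0$ has full support, so (a) holds for all $\Sigma$.

(b) Let $\tau=\sigma/\alpha$ and $W=BC_0B^*$. Full support gives $\ker W=\ker B^*$, so $W$ has constant rank near $0$. Choose a circle $\mathcal C$ in the open right half-plane that encloses the positive eigenvalues of $W(0)$. For small $h$, it encloses the same number of eigenvalues of $W(h)$, and the remaining ones are zero. Since $B^*$ vanishes on $\ker W$,
\[
\gain(h)=C_0B(h)^*\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{(z-W(h))^{-1}}{z+\tau^2}\dd z.
\]
The resolvent is regular uniformly in $z\in\mathcal C$, so $\gain\preceq(1+\tau^2)^{-1}$. Both parts of \eqref{S} follow, since $\mean\|\varepsilon\|\le\sqrt K\alpha\tau$.
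\end{proof}

\subsection{Necessity of the rank condition}
For analytic models, the rank condition is necessary even for the leading terms.

\begin{theorem}\label{th:converse}
Let $G$ be analytic near $0$ and satisfy the growth bound in \eqref{A}, and let $\Sigma=\sigma^2\Id$. Then $\Fre_hQ$ has constant rank near $0$ if and only if, for every $\lambda\in X^*$ and as $\alpha\to0$,
\begin{equation}\label{eq:leading}
\begin{aligned}
\sup_{\sigma>0}\big\|\mean_\post[\lambda]-\lambda(m)\big\|_{L^2_\eta}&=o(\alpha),\\
\sup_{\sigma>0}\big\|\Cov_\post[\lambda]-\lambda(\Gamma\lambda)\big\|_{L^1_\eta}&=o(\alpha^2).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Constant rank implies \eqref{eq:leading} by Theorems~\ref{th:main} and~\ref{th:rank} and Corollary~\ref{cor:second}. Suppose now that \eqref{eq:leading} holds and that the rank is not constant on any neighborhood of $0$.

\emph{Step 1: A statistic that the linearization misses.}
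Let $A^+=C_0A^*(AC_0A^*)^\dagger$, where $\dagger$ denotes the pseudoinverse, and let $E=\ran A^+$. Then $\Pi=AA^+$ is the orthogonal projection onto $\ran A$, and $X=E\oplus\ker A$. The Gaussian variables $u=A^+A\xi_0$ and $e=\xi_0-u$ are uncorrelated and hence independent. Their supports are $E$ and $\ker A$, and $e$ has covariance $\Gamma_0=(\Id-A^+A)C_0$.

The map $\Pi Q|_E\colon E\to\ran A$ has an analytic local inverse $\psi$ at $0$. Set $\Phi(y)=y-Q(\psi(\Pi y))$ near $0\in\R^K$, and extend $\Phi$ by zero. Then $\Phi\circ Q$ vanishes on $E$ near $0$. If it vanished on a neighborhood of $0$ in $X$, then $Q=Q\circ\psi\circ\Pi Q$ would have rank at most $\dim E$ there. By lower semicontinuity, the rank would be constant near $0$. Hence the Taylor series of $\Phi\circ Q$ has a lowest nonzero homogeneous term $f$, of degree $j\ge1$, and $f|_E=0$.

\emph{Step 2: Passage to the limit.}
Choose $\sigma=\alpha^{j+1}$ and $\varepsilon=\sigma z$ with a fixed standard Gaussian vector $z$. As $\alpha\to0$, we have $\gain(0)\to A^+$, $\alpha^{-2}\Gamma\to\Gamma_0$, and $m/\alpha\to u$ in $L^2$. Also, $\alpha^{-j}\Phi(\eta)\to f(\xi_0)$ almost surely. By \eqref{eq:leading},
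\[
\alpha^{-2}\big(\mean_\post[\lambda(\xi-m)^2]-\lambda(\Gamma\lambda)\big)\to0\quad\text{in }L^1_\eta.
\]
Multiply this by a bounded continuous function of $(m/\alpha,\alpha^{-j}\Phi(\eta))$ and take the mean. In the limit, we find that $\lambda(e)^2-\lambda(\Gamma_0\lambda)$ has conditional mean zero given $(u,f(\xi_0))$. Let $q=\|f\|^2$. By independence, continuity, and the full support of $u$ in $E$,
\[
\mean\big[(\lambda(e)^2-\lambda(\Gamma_0\lambda))\,q(v+e)\big]=0\qquad\text{for all }v\in E.
\]

\emph{Step 3: Contradiction.}
Two integrations by parts turn the last identity into $\mean[\Fre^2_{v+e}q[k,k]]=0$ for $k=\Gamma_0\lambda$. Such vectors are dense in the support of $e$, so this holds for all $k\in\ker A$. Lemma~\ref{lem:ibp} then gives
\begin{equation}\label{eq:euler}
\mean\big[\Fre_{v+e}q[e]\big]=0\qquad\text{for all }v\in E.
\end{equation}
Write $f(v+e)=\sum_{i=1}^lf_i(v,e)$, where $f_i$ is homogeneous of degree $i$ in $e\in\ker A$ and of degree $j-i$ in $v$, and $f_l\ne0$. There is no term with $i=0$ because $f|_E=0$. The left-hand side of \eqref{eq:euler} equals $\sum_{i,i'}(i+i')\mean\langle f_i,f_{i'}\rangle$. Its homogeneous part of degree $2(j-l)$ in $v$ is $2l\mean\|f_l(v,e)\|^2$, which must therefore vanish. Since $e$ has full support in $\ker A$, we get $f_l=0$, a contradiction.
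\end{proof}

\section{Robustness with respect to the number of measurements}\label{sec:many}

The constant in Theorem~\ref{th:rank} depends on $K$ and on the smallest positive eigenvalue of $AC_0A^*$. Both deteriorate when more measurements of an ill-posed problem are taken. We now remove this dependence.

\subsection{Mildly ill-posed problems}
Let $H^t$ be the Sobolev space on the torus $\R^d/\mathbb Z^d$, with norm $\|u\|_t^2=\sum_{\nu\in\mathbb Z^d}\langle\nu\rangle^{2t}|\hat u_\nu|^2$ and $\langle\nu\rangle^2=1+\|\nu\|^2$. Fix
\[
a\ge0,\qquad s>d/2,\qquad r>s+d/2,\qquad X=H^{s-a},\qquad Y=H^s.
\]
We make the following assumptions.
\begin{enumerate}[(H1)]
\item The Cameron--Martin space $H$ of $\xi_0$ is $H^{r-a}$, with an equivalent norm. This holds for Whittle--Mat\'ern priors.
\item The derivative $\Fre_hG$ extends to $H^{-a}$, and $\|\Fre G\|_{n,L}\le L$ also as a map into $\cL(H^{-a};H^0)$.
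\item The map $\Fre_0G\colon H^{t-a}\to H^t$ is an isomorphism for $t\in\{0,s,r\}$.
\end{enumerate}
Thus $a$ is the degree of ill-posedness. For odd $N$ and $K=N^d$, we observe
\[
Ou=K^{-1/2}\big(u(j/N)\big)_{j\in\{0,\dots,N-1\}^d},\qquad\Sigma=\sigma^2\Id.
\]
The factor $K^{-1/2}$ is no restriction, as $\sigma$ is arbitrary.

\subsection{Uniform stability of the gain}
The proof of the next theorem combines Brezzi's stability argument for saddle point problems \cite{Bre} with a frequency splitting familiar from regularization in Hilbert scales \cite{Nat}.

\begin{theorem}\label{th:many}
Let \eqref{A} and \textup{(H1)--(H3)} hold. Then \eqref{S} holds after enlarging $L$ independently of $n$, $\alpha$, $\sigma$, and $K$. Consequently, for $n\alpha^2\le1$,
\[
\sup_K\,\sup_{\sigma>0}\big\|\mean_\post[R]-\appr_n[R]\big\|_{L^p_\eta}\le(c_p\sqrt n\,\alpha)^{n+1}.
\]
\end{theorem}
\begin{proof}
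All constants, including those in $\lesssim$, $\preceq$, and the notion of regularity, are independent of $n,\alpha,\sigma,K$. By (H3), we may use $\Fre_0G[h]$ as the parameter, which multiplies the gain by $\Fre_0G$. We therefore assume $a=0$ and $\Fre_0G=\Id$.

\emph{Step 1: Norms.}
For $v\in\R^K$, let $Iv$ be the trigonometric polynomial with frequencies $\|\nu\|_\infty<N/2$ and $OIv=v$. Then $\|Iv\|_0=\|v\|$ and $\|Iv\|_r\lesssim N^r\|v\|$. The Fourier coefficients of $IOu$ are $\sum_{j\in\mathbb Z^d}\hat u_{\nu+Nj}$. For $t>d/2$, the Cauchy--Schwarz inequality thus gives $\|u-IOu\|_0\lesssim N^{-t}\|u\|_t$. In particular,
\begin{equation}\label{eq:sampling}
\big|\|Ou\|-\|u\|_0\big|\lesssim N^{-t}\|u\|_t,\qquad t\in\{s,r\}.
\end{equation}
Set $\tau=\sigma/\alpha$, $\theta=\max\{\tau,N^{-r}\}$, and $\ell=\theta^{1/r}\ge1/N$. Define
\[
\|k\|_V^2=\|k\|_H^2+\theta^{-2}\|k\|_0^2,\qquad
\|u\|_{(\ell)}^2=\|u\|_0^2+\ell^{2s}\|u\|_s^2,
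\]
and let $V$ be the space $H$ with the first of these norms. The inequality $\|k\|_s\le\|k\|_0^{1-s/r}\|k\|_r^{s/r}$ and \eqref{eq:sampling} give
\begin{equation}\label{eq:embed}
\|k\|_s\lesssim\min\{1,\ell^{r-s}\}\|k\|_V,\quad
\|k\|_{(\ell)}\lesssim\theta\|k\|_V,\quad
\|Ou\|\lesssim\|u\|_{(\ell)}.
\end{equation}
By \eqref{A} and (H2), the map $\Fre G$ is regular in the operator norm induced by $\|\cdot\|_{(\ell)}$. Hence $\theta^{-1}B$ is regular in $\cL(V;\R^K)$.

\emph{Step 2: A saddle point problem.}
Given $(f,v)\in V^*\times\R^K$, we seek $(k,\mu)\in V\times\R^K$ with
\begin{equation}\label{eq:saddle}
\langle k,\cdot\rangle_H-\theta^{-1}\langle\mu,B(h)\,\cdot\rangle=f,\qquad
\theta^{-1}B(h)k+(\tau/\theta)^2\mu=v.
\end{equation}
Write $f=\langle g,\cdot\rangle_H$. The first equation reads $k=g+\theta^{-1}C_0B(h)^*\mu$. Eliminating $\mu$ shows that there is a unique solution, and that
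\begin{equation}\label{eq:solution}
k=P(h)g+\theta\gain(h)v.
\end{equation}

We estimate the solution at $h=0$, where $B(0)=O$. Let $D=\|f\|_{V^*}+\|v\|$ and $M=\|k\|_V+\|\mu\|$. Testing with $(k,\mu)$ gives
\[
\|k\|_H^2+(\tau/\theta)^2\|\mu\|^2\le DM.
\]
If $\theta=\tau$, then $\|\mu\|\le\sqrt{DM}$. If $\theta=N^{-r}$, we test the first equation with $\theta I\mu$. Since $\|\theta I\mu\|_V\lesssim\|\mu\|$, this gives $\|\mu\|\lesssim\|k\|_H+D$. In both cases, \eqref{eq:sampling} and the second equation yield
\[
\theta^{-1}\|k\|_0\lesssim\theta^{-1}\|Ok\|+\|k\|_H\le\|v\|+\|\mu\|+\|k\|_H.
\]
Altogether $M\lesssim D+\sqrt{DM}$, and so $M\lesssim D$.

The operator in \eqref{eq:saddle} is regular by Step 1. By Lemma~\ref{lem:calculus}, its inverse is regular as well. Now \eqref{eq:solution} and \eqref{eq:embed} imply
\begin{equation}\label{eq:two}
P\preceq\ell^{r-s}\ \text{ in }\cL(H^r;H^s),\qquad
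\gain\preceq\ell^{-s}\ \text{ in }\cL(\R^K;H^s).
\end{equation}

\emph{Step 3: The signal.}
Let $\Lambda$ be the projection onto the frequencies with $\langle\nu\rangle\le1/\ell$. Then $\|\Lambda u\|_r\le\ell^{s-r}\|u\|_s$ and $\|u-\Lambda u\|_{(\ell)}\le\sqrt2\,\ell^s\|u\|_s$. By Step 1, it follows that $B(\Id-\Lambda)\preceq\ell^s$ in $\cL(H^s;\R^K)$. Together with \eqref{eq:two}, this shows that
\[
\gain B=\Lambda-P\Lambda+\gain B(\Id-\Lambda)
\]
is regular in $\cL(H^s;H^s)$. Hence $\gain(h)O=\gain(h)B(h)(\Fre_hG)^{-1}$ is regular, which is the first part of \eqref{S}.

\emph{Step 4: The noise.}
Write $\varepsilon=\alpha\tau z$ with $z$ standard Gaussian. If $\theta=N^{-r}$, then \eqref{eq:two} gives
\[
\mean|\varepsilon|\lesssim N^s\alpha\tau\sqrt K\le\alpha N^{s-r+d/2}\le\alpha.
\]
Now let $\theta=\tau$. By \eqref{eq:gainid} and \eqref{eq:solution}, $\gain(h)\varepsilon$ is the component $k$ of the solution of \eqref{eq:saddle} for
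\[
f(h)=\alpha\theta^{-1}\langle z,O\Fre_hG[\,\cdot\,]\rangle,\qquad v=0.
\]
By Step 1, we have $f\preceq\alpha\,\omega(z)$ in $V^*$, where $\omega(z)=\sup\{\langle z,Ou\rangle:\|u\|_{(\ell)}\le1\}$. The operator $O$ maps each Fourier mode to a unit vector. Since $s>d/2$, we obtain for all $\ell>0$
\[
\mean[\omega(z)^2]=\sum_{\nu\in\mathbb Z^d}\frac1{1+\ell^{2s}\langle\nu\rangle^{2s}}\lesssim\ell^{-d}.
\]
Step 2 and \eqref{eq:embed} now give $\mean|\varepsilon|\lesssim\alpha\min\{1,\ell^{r-s}\}\ell^{-d/2}\le\alpha$. This proves \eqref{S}, and Theorem~\ref{th:main} gives the last claim.
\end{proof}

\section{Affine-parametric priors}\label{sec:affine}

For non-Gaussian priors, a robust expansion has to use more than finitely many moments.

\begin{remark}\label{rem:moments}
Let $X=\R^2$, $Q(h)=h_1$, $R(h)=h_2$, and $\xi=\alpha(z_1,z_2)$. Take $z_1$ uniform on $[-1,1]$ and $z_2\in\{-1,1\}$ with $\mean[z_2\,|\,z_1]=\pm\mathsf P(z_1)$, where $\mathsf P$ is the Legendre polynomial of degree $n+1$. The two signs give the same moments up to order $n$ and the same distribution of the data. As $\sigma\to0$, the posterior means tend to $\pm\alpha\mathsf P(z_1)$. Hence no formula that sees the prior only through these moments has error $o(\alpha)$ uniformly in $\sigma$.
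\end{remark}

We use characteristic functions instead. Let
\[
\xi=\alpha\xi_0,\qquad\xi_0=\sum_{j=1}^Mz_jx_j,\qquad\sum_{j=1}^M\|x_j\|\le1,\qquad M\le\infty.
\]
The $z_j$ are independent and have densities $\varrho_j\in BV(\R)$ supported in $[-1,1]$. They need not be centered. The noise may have any Lebesgue density $\varrho$ on $\R^K$.

As in \cite{Yos}, we expand a numerator and a denominator separately. For small $b\ge0$ and $g\in\{1,R\}$, let
\[
y_b=\int_0^1\Fre_{sb\xi_0}Q[\xi_0]\dd s,\qquad
\varphi_g(b,t)=\mean\big[g(b\xi_0)e^{\mathrm i\langle t,y_b\rangle}\big],
\]
so that $Q(\xi)=\alpha y_\alpha$. Define
\begin{align*}
f_{g,n}(v)&=\frac1{(2\pi)^K}\sum_{l=0}^n\frac{\alpha^l}{l!}\int_{\R^K}e^{-\mathrm i\langle t,v\rangle}\partial_b^l\varphi_g(0,t)\dd t,\\
I_{g,n}&=\int_{\R^K}\varrho(\data-\alpha v)f_{g,n}(v)\dd v.
\end{align*}
Each $\partial_b^l\varphi_g(0,t)$ is the mean of $e^{\mathrm i\langle t,A\xi_0\rangle}$ times a polynomial in $\xi_0$ and $t$. It is therefore determined by the characteristic functions of the $z_j$ and by the derivatives at $0$ of $R$ and $Q$ up to order $l$ and $l+1$, respectively.

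Let $L$ bound $\|R\|$ near $0$. We define $\widehat{\appr}_n[R]$ as the projection of $I_{R,n}/I_{1,n}$ onto the closed ball of radius $L$ in $Z$ if $I_{1,n}>0$, and as zero otherwise.

\begin{theorem}\label{th:affine}
Let $Q$ and $R$ have bounded continuous derivatives up to order $2n+K+4$ near $0$. Suppose that, for every $t\in\R^K\setminus\{0\}$, there are at least $n+K+2$ indices $j$ with $\langle t,Ax_j\rangle\ne0$. Then there are $c,\alpha_0>0$, independent of the noise density $\varrho$, such that
\[
\big\|\mean_\post[R]-\widehat{\appr}_n[R]\big\|_{L^1_\eta}\le c\,\alpha^{n+1},\qquad0<\alpha\le\alpha_0.
\]
\end{theorem}
\begin{proof}
Let $\omega=t/\|t\|$ and $\phi=\langle\omega,y_b\rangle$. Then $\partial_{z_j}\phi=\langle\omega,\Fre_{b\xi_0}Q[x_j]\rangle$. By compactness of the unit sphere, there are $c_0,\alpha_0>0$ such that every $\omega$ has $n+K+2$ indices $j$ with $|\partial_{z_j}\phi|\ge c_0$ for all $z\in[-1,1]^M$ and $b\le\alpha_0$. For such an index and a $C^1$ amplitude $F$,
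\[
\int Fe^{\mathrm i\|t\|\phi}\varrho_j\dd z_j
=\frac{\mathrm i}{\|t\|}\int e^{\mathrm i\|t\|\phi}
\bigg(\partial_{z_j}\Big(\frac F{\partial_{z_j}\phi}\Big)\varrho_j\dd z_j+\frac F{\partial_{z_j}\phi}\dd\varrho_j\bigg).
\]
Here $\mathrm d\varrho_j$ is a finite signed measure on $[-1,1]$. By Fubini's theorem, we can apply this formula once in each of the $n+K+2$ variables.

For $l\le n+1$, the derivative $\partial_b^l\varphi_g$ is a finite sum of terms $t^\gamma\mean[F_\gamma e^{\mathrm i\|t\|\phi}]$, with multi-indices $|\gamma|\le n+1$. The amplitudes $F_\gamma$ have $n+K+2$ bounded derivatives in $z$. We conclude that
\[
\|\partial_b^l\varphi_g(b,t)\|\le c(1+\|t\|)^{-K-1},\qquad l\le n+1,\quad0\le b\le\alpha_0.
\]
By Fourier inversion, the measure $\mean[g(b\xi_0)\mathbf 1_{\{y_b\in\cdot\}}]$ has a continuous density $f_g(b,\cdot)$ with $n+1$ uniformly bounded derivatives in $b$. All these densities vanish outside a fixed ball, because $y_b$ is bounded. Taylor's theorem therefore gives $\|f_g(\alpha,\cdot)-f_{g,n}\|_{L^1(\R^K)}\le c\alpha^{n+1}$. For $I_g=\mean[g(\xi)\varrho(\data-Q(\xi))]$, Fubini's theorem and $\int\varrho=1$ yield
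\begin{equation}\label{eq:L1}
\int_{\R^K}\|I_g-I_{g,n}\|\dd\data\le c\alpha^{n+1}.
\end{equation}

The density of $\eta$ is $I_1$, and $\mean_\post[R]=I_R/I_1$ has norm at most $L$ if $\alpha_0$ is small. Where $I_1>0$, we claim that
\[
I_1\big\|\mean_\post[R]-\widehat{\appr}_n[R]\big\|\le2\|I_R-I_{R,n}\|+4L|I_1-I_{1,n}|.
\]
If $I_{1,n}\ge I_1/2$, this follows from
\[
\frac{I_R}{I_1}-\frac{I_{R,n}}{I_{1,n}}=\frac1{I_{1,n}}\Big(I_R-I_{R,n}+\frac{I_R}{I_1}(I_{1,n}-I_1)\Big),
\]
because the projection is nonexpansive. Otherwise, $I_1\le2|I_1-I_{1,n}|$ and the error is at most $2L$. Integrating the claim and using \eqref{eq:L1} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples, the prior is Gaussian, $u_h$ solves an elliptic equation, and $G(h)=u_h-u_0$. The prediction $R$ may be the parameter $h$ or the solution $u_h$, regarded as an element of $L^2$.

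\subsection{Darcy flow with log-normal permeability}
We take the forward model of \cite[Section~6]{DE},
\[
-\operatorname{div}(e^{b_0+h}\nabla u_h)=1\ \text{ in }\mathcal D=(0,1)^2,\qquad u_h=0\ \text{ on }\partial\mathcal D,
\]
with constant $b_0$ and $X=Y=C(\overline{\mathcal D})$. Let $O$ consist of the evaluations at distinct points $p_1,\dots,p_K\in\mathcal D$.

For some $q>2$, the Laplacian is an isomorphism from $W_0^{1,q}$ to $W^{-1,q}$ \cite{JK}. By a Neumann series, $G$ is analytic near $0$ with values in $W_0^{1,q}\subset Y$. For all $h$, the solution is continuous up to the boundary and satisfies $\|u_h\|_\infty\le ce^{\|h\|_\infty}$ \cite{Sta}. Thus \eqref{A} holds for all $n$ with one $L$.

We show that $A$ is surjective. Given $t\in\R^K$, let $v\in W_0^{1,q'}$ solve $-\Delta v=\sum_it_i\delta_{p_i}$. Then
\[
\langle t,Ah\rangle=-\int_{\mathcal D}h\,\nabla u_0\cdot\nabla v\dd x.
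\]
If this vanishes for all $h$, then $\nabla u_0\cdot\nabla v=0$ almost everywhere. Testing the equation for $u_0$ with $|v|$ gives $\int_{\mathcal D}|v|\dd x=0$, so $t=0$.

Hence, for every choice of the points, Theorem~\ref{th:main} and both of its corollaries hold uniformly over all noise covariances.

\subsection{A Schr\"odinger equation with many measurements}
On the torus, consider
\[
\mathcal A_hu_h=f,\qquad\mathcal A_h=-\Delta+e^{b_0+h},
\]
with smooth $b_0$ and smooth $f>0$. In the setting of Section~\ref{sec:many}, take $a=2$, a number $s\ge4$ with $s>2+d/2$, and a prior satisfying (H1).

The space $X=H^{s-2}$ is an algebra. By duality and interpolation, it acts boundedly by multiplication on $H^t$ for $|t|\le s-2$. Hence $h\mapsto\mathcal A_h^{-1}\in\cL(H^{t-2};H^t)$ is analytic near $0$ for $t\in\{0,s\}$. It follows that $G$ is analytic near $0$. Since
\[
\Fre_hG[k]=-\mathcal A_h^{-1}(e^{b_0+h}u_hk),
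\]
condition (H2) holds for all $n$ with one $L$. The function $u_0$ is smooth, and it is positive by the maximum principle. This gives (H3). Finally, the growth bound in \eqref{A} follows from the energy estimate $\|u_h\|_0\le ce^{\|h\|_\infty}$ and finitely many applications of
\[
\|u_h\|_{t+2}\le c\big(1+e^{c\|h\|_X}\|u_h\|_t\big),\qquad0\le t\le s-2.
\]

By Theorem~\ref{th:many} and Corollary~\ref{cor:exp}, the posterior moments are therefore approximated with error $e^{-c/\alpha^2}$ by polynomials in the data, uniformly over all grids and all noise levels.

\section{Conclusion}\label{sec:conclusion}

Local sensitivity analysis remains valid when the measurements dominate the prior, provided that the expansion is organized around the Kalman gain. For Gaussian priors, we obtained expansions of every order with explicit dependence on the order, and exponential accuracy for analytic models. For a fixed analytic model, robustness in the noise level is equivalent to a constant rank condition. For the ill-posed problems of Section~\ref{sec:many}, the estimates are also independent of the number of measurements. For Darcy flow, we proved robustness in the noise only, and we do not know whether it holds in the number of measurements.

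\end{document}
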